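# A SHORT PROOF OF THE PHASE TRANSITION FOR COMPRESSIVE RECONSTRUCTION OF GAUSSIAN MIXTURES WITH SIDE INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the recovery of a signal from noisy linear projections of the signal and of correlated side information, when the two follow a finite joint Gaussian mixture model. Wang, Renna, Yuan, Rodrigues, Calderbank and Carin gave necessary conditions and sufficient conditions, one measurement apart, for the minimum mean square error to vanish with the noise. We give a short, self-contained proof of both directions. It applies to independent generic projections, including Gaussian projections and uncompressed side information, and allows arbitrary means and covariances. The conditions are shown to compare the number of signal measurements with the dimension of one subspace per mixture component. No misclassification bound and no low-noise expansion is needed.

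***Index Terms***— Compressive sensing, side information, Gaussian mixture model, phase transition

## 1. INTRODUCTION

A high-dimensional signal can often be recovered from a few linear measurements, because it lies on a set of low dimension. Gaussian mixture models (GMMs) with low-rank covariances describe this situation statistically. For such models, Renna *et al.* [1] found, to within one, the number of random measurements at which the minimum mean square error (MMSE) vanishes in the low-noise limit.

Fewer measurements may suffice when the decoder also observes a correlated signal, called *side information*. The main theorem of Wang *et al.* [2, Theorem 1] quantifies the saving for a joint GMM, and the full analysis appears in [3]. The established route passes through classification. In [1], sufficiency is proved by analyzing a maximum *a posteriori* classifier followed by a Wiener filter, and necessity by expanding the Gaussian MMSE at low noise. With side information, the result is likewise derived from a separate theorem on the misclassification probability [2, 3].

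The problem is also related to noiseless recovery, where it is well known that $d+1$ generic measurements identify a fixed point of a $d$-dimensional model. Versions exist for sparse signals and ensembles [4, 5], sets of small Minkowski dimension [6, 7], and algebraic varieties [8]. We borrow this idea, together with the use of Fubini's theorem, as in [6], to pass from a fixed signal to a random one. Continuity of the MMSE with respect to the observation is studied in general in [9]. The little we need of these principles is proved directly below.

In this work, we prove the theorem of [2] without analyzing classification. The main step is to fix the projected side information *first*. The signal is then confined to finitely many affine subspaces that do not depend on its own projection matrix, and their dimensions are exactly the thresholds in the theorem. The components can therefore be treated one at a time, with no case distinction on how their subspaces overlap or where their means lie. The tools are rank–nullity, Fubini's theorem and dominated convergence. The separate classification bound of [2] for exponential family side information is not considered here.

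## 2. SYSTEM MODEL AND PROBLEM STATEMENT

For $\mathbf u\in\mathbb R^{n_1}\times\mathbb R^{n_2}$, we write $\mathbf u_j=\mathbf P_j\mathbf u$ for its two blocks. Let $\mathbf x_1$ be the signal of interest, $\mathbf x_2$ the side information, and $C=(C_1,C_2)$ their pair of labels, which takes finitely many values. The decoder observes

$$
\mathbf y=\mathbf\Phi\mathbf x+\sigma\boldsymbol\xi,\qquad
\mathbf\Phi=\begin{bmatrix}\mathbf\Phi_1&\mathbf 0\\ \mathbf 0&\mathbf\Phi_2\end{bmatrix},\qquad
\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I), \tag{1}
$$

where $\mathbf\Phi_j\in\mathbb R^{m_j\times n_j}$, and $\mathbf\Phi_1$, $\mathbf\Phi_2$, $(C,\mathbf x)$ and $\boldsymbol\xi$ are independent. The decoder knows $\mathbf\Phi$. For each realization of $\mathbf\Phi$, let

$$
\mathrm{MMSE}(\sigma^2)=\min_f\ \mathbb E\|\mathbf x_1-f(\mathbf y)\|^2 .
$$

The minimum is over Borel functions and is attained by $\mathbb E[\mathbf x_1|\mathbf y]$.

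The theorem in [2] holds "with probability 1" over the projections, whose law is specified in [3]. We assume only that each $\mathbf\Phi_j$ is *generic*: for every fixed subspace $U\subseteq\mathbb R^{n_j}$,

$$
\dim\mathbf\Phi_jU=\min\{m_j,\dim U\}\quad\text{with probability 1.} \tag{2}
$$

Every random matrix with a density satisfies (2). Indeed, if the columns of $\mathbf E$ are a basis of $U$, a maximal minor of $\mathbf\Phi_j\mathbf E$ is a nonzero polynomial in the entries of $\mathbf\Phi_j$. Orthonormalizing the rows preserves the null space, and hence (2). The identity matrix also satisfies (2). This covers the rotation-invariant projections of [3], as well as the choice of Gaussian $\mathbf\Phi_1$ and $\mathbf\Phi_2=\mathbf I$ in the experiments of [2].

## 3. PHASE TRANSITION FOR THE JOINT GMM

Let $\mathcal S$ be the set of label pairs $c=(i,k)$ with $p_c=p(C=c)>0$. Given $C=c$, the vector $\mathbf x$ has distribution $\mathcal N(\boldsymbol\mu_c,\mathbf\Sigma_c)$. We denote by $r^c$, $r_1^c$ and $r_2^c$ the ranks of the conditional covariances of $\mathbf x$, $\mathbf x_1$ and $\mathbf x_2$, respectively.

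**Theorem 1** ([2, 3]). *Consider the joint GMM, measured as in* (1) *by independent projections satisfying* (2). *If every $c\in\mathcal S$ satisfies*

$$
m_1>r_1^c\quad\text{or}\quad
\begin{cases}m_1>r^c-r_2^c\\ m_1+m_2>r^c,\end{cases} \tag{3}
$$

*then $\lim_{\sigma^2\to0}\mathrm{MMSE}(\sigma^2)=0$ with probability* 1.

*Conversely, it is necessary that every $c\in\mathcal S$ satisfy*

$$
m_1\ge r_1^c\quad\text{or}\quad
\begin{cases}m_1\ge r^c-r_2^c\\ m_1+m_2\ge r^c.\end{cases} \tag{4}
$$

*More precisely, if* (4) *fails for some $c\in\mathcal S$, then $\inf_{\sigma>0}\mathrm{MMSE}(\sigma^2)>0$ with probability* 1.

Conditions (3) and (4) read $m_1>d_c$ and $m_1\ge d_c$, respectively, where

$$
d_c=\min\bigl\{r_1^c,\ \max\{r^c-r_2^c,\ r^c-m_2\}\bigr\}.
$$

To interpret this number, put

$$
\mathbf B_c=\mathbf\Sigma_c^{1/2},\qquad V_c=\operatorname{Im}\mathbf B_c,\qquad A_c=\boldsymbol\mu_c+V_c,\qquad A=\bigcup_{c\in\mathcal S}A_c .
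$$

Then $\mathbf x\in A$ almost surely, and $\dim V_c=r^c$. Also $\dim\mathbf P_jV_c=r_j^c$, since $\mathbf x_j$ has conditional covariance $(\mathbf P_j\mathbf B_c)(\mathbf P_j\mathbf B_c)^{\mathsf T}$. The signal directions that the side information leaves undetermined in component $c$ form the subspace

$$
N_c=\{\mathbf v_1:\ \mathbf v\in V_c,\ \mathbf\Phi_2\mathbf v_2=\mathbf 0\}.
$$

**Lemma 1.** *If $\mathbf\Phi_2$ satisfies* (2), *then $\dim N_c=d_c$ for all $c\in\mathcal S$, with probability* 1.

*Proof.* Fix $c$ and drop it from the notation. By (2) applied to $\mathbf P_2V$, the space $K=\{\mathbf v\in V:\mathbf\Phi_2\mathbf v_2=\mathbf 0\}$ has dimension

$$
\kappa=r-\min\{m_2,r_2\}=\max\{r-r_2,\ r-m_2\}.
$$

The space $L=\{\mathbf v_2:(\mathbf 0,\mathbf v_2)\in V\}$ has dimension $r-r_1$. It lies in $\mathbf P_2V$, so $r-r_1-r_2\le0$. The kernel of $\mathbf P_1$ on $K$ is $\{\mathbf 0\}\times(L\cap\ker\mathbf\Phi_2)$. By (2) applied to $L$, its dimension is

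$$
\max\{0,\ r-r_1-m_2\}=\max\{0,\ \kappa-r_1\}.
$$

Hence $N=\mathbf P_1K$ has dimension $\kappa-\max\{0,\kappa-r_1\}=\min\{r_1,\kappa\}$. ∎

## 4. PROOF OF THE PHASE TRANSITION

### 4.1. Sufficiency

Assume that $m_1>d_c$ for all $c\in\mathcal S$. We first show that the noiseless measurements determine $\mathbf x_1$.

Fix a point $\mathbf x$, and fix $\mathbf\Phi_2$ for which the conclusion of Lemma 1 holds. For each $c$, the set

$$
D_c=\{\mathbf u_1-\mathbf x_1:\ \mathbf u\in A_c,\ \mathbf\Phi_2\mathbf u_2=\mathbf\Phi_2\mathbf x_2\}
$$

is empty or a translate of $N_c$. Its linear span thus has dimension at most $d_c+1\le m_1$, and it does not depend on $\mathbf\Phi_1$. By (2), $\mathbf\Phi_1$ is almost surely injective on each of these finitely many spans. In that event,

$$
\mathbf u\in A,\quad \mathbf\Phi\mathbf u=\mathbf\Phi\mathbf x\quad\Longrightarrow\quad\mathbf u_1=\mathbf x_1. \tag{5}
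$$

By independence and Fubini's theorem, almost every $\mathbf\Phi$ is such that (5) holds for almost every $\mathbf x$ drawn from the GMM. (The event is Borel: the triples $(\mathbf\Phi,\mathbf x,\mathbf u)$ violating (5) form a countable union of compact sets, and so does their projection to $(\mathbf\Phi,\mathbf x)$.)

Fix such a $\mathbf\Phi$. We handle the noise by least squares. With $\dagger$ denoting the pseudoinverse, the affine map

$$
h_c(\mathbf y)=\boldsymbol\mu_c+\mathbf B_c(\mathbf\Phi\mathbf B_c)^\dagger(\mathbf y-\mathbf\Phi\boldsymbol\mu_c)
$$

gives a minimizer of $\|\mathbf y-\mathbf\Phi\mathbf u\|$ over $\mathbf u\in A_c$. Let $f(\mathbf y)=\mathbf P_1h_c(\mathbf y)$, where $c$ is the first index, in a fixed order, that minimizes the residual $\rho_c(\mathbf y)=\|\mathbf y-\mathbf\Phi h_c(\mathbf y)\|$.

Let $\mathbf x\in A$ satisfy (5), and put $\mathbf z=\mathbf\Phi\mathbf x$. The finitely many residuals are continuous, and at least one vanishes at $\mathbf z$. For $\mathbf y$ near $\mathbf z$, therefore, only indices with $\rho_c(\mathbf z)=0$ are selected. For every such index, (5) with $\mathbf u=h_c(\mathbf z)$ gives $\mathbf P_1h_c(\mathbf z)=\mathbf x_1$. Hence $f(\mathbf y)\to\mathbf x_1$ as $\mathbf y\to\mathbf z$.

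It follows that $f(\mathbf\Phi\mathbf x+\sigma\boldsymbol\xi)\to\mathbf x_1$ almost surely as $\sigma\to0$. Since $f$ selects among finitely many affine maps, the squared error for $\sigma\le1$ is at most a constant times the integrable variable $1+\|\mathbf x\|^2+\|\boldsymbol\xi\|^2$. Dominated convergence gives

$$
\mathrm{MMSE}(\sigma^2)\le\mathbb E\|\mathbf x_1-f(\mathbf\Phi\mathbf x+\sigma\boldsymbol\xi)\|^2\longrightarrow0 .
$$

### 4.2. Necessity

Assume that $m_1<d_c$ for some $c\in\mathcal S$. Fix $\mathbf\Phi_2$ as in Lemma 1, and fix any $\mathbf\Phi_1$. Then $\mathbf\Phi_1$ cannot be injective on $N_c$, so there is $\mathbf v\in V_c$ with $\mathbf\Phi\mathbf v=\mathbf 0$ and $\mathbf v_1\ne\mathbf 0$. Rescale it so that $\mathbf v=\mathbf B_c\mathbf e$ for a unit vector $\mathbf e$.

As in [1], we condition on $C=c$. We may then write $\mathbf x=\boldsymbol\mu_c+\mathbf B_c\mathbf g$ with $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I)$ independent of $\boldsymbol\xi$. Put $t=\mathbf e^{\mathsf T}\mathbf g$ and $\mathbf g'=\mathbf g-t\mathbf e$. The variable $t\sim\mathcal N(0,1)$ is independent of $(\mathbf g',\boldsymbol\xi)$, and

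$$
\mathbf x=\boldsymbol\mu_c+\mathbf B_c\mathbf g'+t\mathbf v .
$$

Because $\mathbf\Phi\mathbf v=\mathbf 0$, the observation $\mathbf y$ is a function of $(\mathbf g',\boldsymbol\xi)$. The error of any estimator is thus $t\mathbf v_1$ plus a vector independent of $t$, and its conditional mean square is at least $\|\mathbf v_1\|^2$. Therefore

$$
\mathrm{MMSE}(\sigma^2)\ge p_c\|\mathbf v_1\|^2>0\qquad\text{for all }\sigma>0 .
$$

As $\mathbf v$ does not depend on $\sigma$, this completes the proof of Theorem 1. ∎

## 5. EXAMPLES

We first consider the setting of the image experiment in [2], taking $r^c=r_1^c=20$ and $r_2^c=m_2=4$. Here $d_c=16$, whereas $m_2=0$ gives $d_c=20$. These are the two thresholds reported there.

We next recall why the ranks alone do not decide the case $m_1=\max_c d_c$, as observed in [1]. Take $n_1=2$, $\mathbf x_2=\mathbf 0$, and one Gaussian measurement $\mathbf\Phi_1=[\phi_1\ \phi_2]$. Use two equally likely components, in which $\mathbf x_1=t\mathbf a_c$ with $t\sim\mathcal N(0,1)$ and $\mathbf a_c\neq\mathbf 0$. Then $d_c=m_1=1$.

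- If both vectors $\mathbf a_c$ equal $(1,0)$, the estimate $(y_1/\phi_1,0)$ has mean square error $\sigma^2/\phi_1^2\to0$.
- If they are $(1,0)$ and $(0,1)$, a noiseless measurement $z\ne0$ leaves two candidates, $(z/\phi_1,0)$ and $(0,z/\phi_2)$, each with positive posterior probability. The noiseless MMSE is then positive, and independent noise cannot reduce it.

Finally, the proof applies to the approximately low-rank model of [3]. There one observes $\mathbf\Phi(\mathbf x+\mathbf w)$ and estimates $\mathbf x_1+\mathbf w_1$, where $\mathbf w_j=\sigma_j\boldsymbol\xi_j$ with independent standard Gaussian $\boldsymbol\xi_j\in\mathbb R^{n_j}$, and $\sigma_1,\sigma_2\to0$. In Section 4.1, the estimate and the target both tend to $\mathbf x_1$, under a dominating bound of the same form. In Section 4.2, the error is still $t\mathbf v_1$ plus a vector independent of $t$.

## 6. CONCLUSION

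We have given an elementary proof of the necessary and the sufficient conditions of [2] for low-noise recovery under a finite joint GMM with independent generic projections. Once the projected side information is fixed, each component leaves $d_c$ signal directions undetermined. With fewer than $\max_c d_c$ measurements of the signal, one Gaussian coordinate of some component is never observed. With more than $\max_c d_c$, all components that fit the noiseless data almost surely return the same signal, so the decoder does not need to find the correct label.
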